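\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\St}{\mathcal S}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}

\title{\bf A SLAM optimization algorithm with size-independent local convergence and consistency properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrau and Bonnabel anticipated that the invariant error behind their EKF-SLAM would also benefit optimization-based SLAM. We prove that it does, for smooth relative measurements in 2D and 3D, under a rigidity condition met by every pose graph whose individual measurements are well conditioned. Let each pose move by a small angle and distance $\rho$ around an initial guess, with $\rho$ depending only on the smoothness and rigidity constants. In this region, freezing the Jacobian in right-invariant coordinates makes SLAM strongly monotone, whatever the data. The unique solution is reached at a universal linear rate, with one convex subproblem per iteration. Its cost is within a factor $1+O(\rho^2)$ of the minimum over the region. If the noise is Gaussian and the region contains the true state, the reported covariance of the full state is consistent up to a factor $1+O(\rho)$. In the same region, Cartesian descent methods can need order $\sqrt n$ iterations on $n$ poses, and improving the order of the cost factor is NP-hard.
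\end{abstract}

\section{Introduction}

Simultaneous localization and mapping (SLAM) is now mostly solved by nonlinear least squares \cite{cadena}. One starts from a rough guess, iterates a descent method, and reports the inverse information matrix as a covariance. How good must the guess be, and can this covariance be trusted? The usual answers come from Taylor expansions whose constants involve the conditioning of the whole problem. They deteriorate as the trajectory gets longer, or as some measurements become much more precise than others.

For filtering, Barrau and Bonnabel \cite{BB} showed that a right-invariant error keeps the unobservable directions fixed, which stops the EKF from gaining spurious information about the global frame. They concluded by suggesting that the same geometry should give better descent directions and updates for optimization, and left the question open.

The present paper answers it. The invariant update respects the rigid motions of \emph{every part} of the map. As a result, the linearization error is a small fraction of the linear term, in a region defined only by the largest displacement of a node. We build on this an estimator with three properties.
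\begin{itemize}
\item It is unique for all data, and is computed at a universal linear rate.
\item Its least-squares cost is minimal over the region up to a factor $1+O(\rho^2)$, where $\rho$ is the radius of the region.
\item If the noise is Gaussian and the region contains the true state, its normalized estimation error squared (NEES) obeys the bound of the linear theory up to a factor $1+O(\rho)$, at any noise level.
\end{itemize}
The admissible radius and all constants depend on two numbers only: the curvature of the sensor models and a rigidity constant. For pose graphs, the latter is bounded by the anisotropy of a single measurement, whatever the size, the topology and the weights. We also bound it for planar landmark SLAM with overlapping views, equally weighted observations and odometry of at least that weight.

\subsection{Links and differences with previous literature}

The analysis of \cite{BB} was extended to 3D in \cite{zhang}, to general symmetries in \cite{brossard}, and to general error variables in \cite{song}. Invariant errors were brought to smoothing in \cite{chauchat18,chauchat22,huai}, where they reduce the dependence of the Jacobians on the estimate, and preserve noise-free dynamics or unobservable directions. These works give neither a size-independent region of convergence nor a bound on the true nonlinear error.

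Guarantees for SLAM optimization usually depend on the graph. This is the case for Carlone's region of convergence of planar Gauss--Newton \cite{carlone}, for the local convexity criterion of \cite{wilson}, and for the noise threshold below which SE-Sync is exact \cite{rosen}. SE-Sync, unlike our method, needs no accurate guess. For rotations alone, graph-independent regions without spurious critical points are known in the noise-free case \cite{tron}, and Tian and How \cite{tian} obtain local linear convergence with a fixed Laplacian. To our knowledge, no region and rate independent of size and weights were known for coupled rotations and positions with arbitrary data.

Several ingredients are borrowed. Govindu \cite{govindu} averaged motions by iterating a constant linear system in the Lie algebra, and frozen Jacobians are used in the first-estimates EKF \cite{huang}. Inequality \eqref{cone} below is a form of the tangential cone condition of inverse problems \cite{hanke}. Steps restricted in the maximum norm are used for matrix scaling in \cite{cohen}. Juditsky and Nemirovski \cite{JN} replace a nonconvex likelihood by a monotone variational inequality in generalized linear models. Our contribution is to show that invariance gives SLAM this structure with uniform constants, and to derive the consequences.

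\subsection{Paper's organization}

Section \ref{s:problem} states the problem. Section \ref{s:issues} exhibits two obstacles met by the standard approach. Section \ref{s:algo} introduces the algorithm, Section \ref{s:main} proves its convergence, and Section \ref{s:stat} its consistency. The appendix contains two deferred proofs and an explicit constant.

\section{Optimization-based SLAM}\label{s:problem}

\subsection{The considered SLAM problem}

Let $d\in\{2,3\}$. Consider a connected graph with nodes $0,\dots,n$ and oriented edges $e=(i,j)$, multiple edges being allowed. Node $i$ carries $X_i=(R_i,x_i)\in SE(d)$. Node $0$ is a pose that defines the global frame and is held fixed. A point landmark is a node whose rotation is a dummy variable, on which no measurement depends. After whitening of the noise, each edge provides
\begin{equation}\label{model}
y_e=\sqrt{w_e}\,h_e(X_i^{-1}X_j)+\nu_e ,
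\end{equation}
with a weight $w_e>0$. We stack these equations as $y=F(X)+\nu$. The least-squares cost is $f(X)=\norm{F(X)-y}^2$.

The model of \cite{BB} is of this form. Its observations are $h_e=\tilde h(R_i^T(x_j-x_i))$, and its odometry is
\begin{equation}\label{odo}
h_e=\bigl(\theta_j-\theta_i,\;R(\theta_i)^T(x_j-x_i)\bigr).
\end{equation}
Here headings are real numbers, $R(\theta)$ is the rotation of angle $\theta$, and we let $J=R(\pi/2)$. A graph all of whose edges are of type \eqref{odo} is called a \emph{planar pose graph}.

\subsection{The considered region and assumptions}\label{s:ass}

Let $\bar X$ be an initial guess. We choose the unit of length so that $|\bar x_i-\bar x_j|\le1$ on every edge. An element $a$ of the Lie algebra $\mathfrak g$ of $SE(d)$ is a rigid velocity field $a(x)=\Omega x+u$, with angular rate $|\Omega|$. At node $i$ we use the Euclidean norm
\[
|a|_i^2=|\Omega|^2+|a(\bar x_i)|^2 .
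\]
The norms at the two ends of an edge differ by a factor of at most $2$.

For $\delta=(\delta_i)\in\mathfrak g^{n+1}$, write $\exp(\delta)X=(\exp(\delta_i)X_i)_i$. Let $\V$ be the subspace where $\delta_0=0$ and where the angular part of each landmark equals that of a pose chosen once and for all. This is the rule of the group $SE_{K+1}(d)$ of \cite{BB}. In 2D we also allow any fixed average of the angular parts of the poses. In both cases $\V$ is a Lie subalgebra, in 2D because brackets have no angular part. Its dimension $N$ is the number of scalar unknowns. The region of interest is
\[
\K=\{\exp(\zeta)\bar X:\ \zeta\in\V,\ |\zeta_i|_i\le\rho\text{ for all }i\},\qquad\rho\le1 .
\]
With the dummy rotations set accordingly, it contains every state whose orientations and positions are each within $\rho/2$ of the guess. No sum over nodes is restricted.

For $e=(i,j)$ let $\varphi_e(a)=h_e(\bar X_i^{-1}\exp(a)\bar X_j)$ and $H_e=D\varphi_e(0)$. The Jacobian of $\delta\mapsto F(\exp(\delta)\bar X)$ at $0\in\V$ is the matrix $H$ given by
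\[
(H\delta)_e=\sqrt{w_e}\,H_e(\delta_j-\delta_i).
\]

\begin{ass}[Smoothness]\label{a1}
There is $\mu\ge1$ such that, for the norm $|\cdot|_j$, each $\varphi_e$ is $C^2$ with $\norm{D^2\varphi_e}\le\mu$ on the ball of radius $1/\mu$. The weights are normalized so that $\norm{H_e}\le1$.
\end{ass}

\begin{ass}[Rigidity]\label{a2}
There is $\Lambda\ge1$ such that, for all $\delta\in\V$,
\[
\sum_{e=(i,j)}w_e|\delta_j-\delta_i|_j^2\le\Lambda^2\norm{H\delta}^2 .
\]
\end{ass}

As the graph is connected, $H$ is then injective. We let $P=(H^TH)^{-1}$ be the reported covariance, and $\Pi=HPH^T$ the orthogonal projector onto the range of $H$.

The constant $\Lambda$ is not the condition number of $H$. It compares the actual measurements with full relative pose measurements on the same weighted graph.

\begin{prop}\label{p:rigid}
(a) If $|H_ea|\ge|a|_j/\kappa$ on every edge, one can take $\Lambda=\kappa$. For planar pose graphs, $\Lambda=1$ and $\mu$ is an absolute constant.

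(b) Consider a planar trajectory with point landmarks, each landmark taking the mean angle of the poses that see it. Suppose that:
\begin{itemize}
\item observations have weight $w$ and satisfy $|H_ea|\ge|a(\bar x_j)|/\kappa$, and each pose sees at most $M$ landmarks, once each;
\item consecutive poses are linked by edges of weight at least $w$ with $|H_ea|\ge|a|_j/\kappa$;
\item whenever poses $i,i'$ see a common landmark, some poses $k,k'$ with $|k-i|\le L$ and $|k'-i'|\le L$ see two common landmarks at least $b$ apart in the guess.
\end{itemize}
Then one can take $\Lambda^2=\kappa^2\bigl(1+3M(2L+1)(L+4b^{-2})\bigr)$, whatever the numbers of poses, landmarks and revisits.
\end{prop}

The proof is in Appendix \ref{app:rigid}. Below, $C$ denotes absolute constants that may change from line to line.

\section{Issues of the standard least-squares approach}\label{s:issues}

However small $\rho$ is, the standard approach does not behave on $\K$ as it would on a linear problem. Both its update and its objective are at fault.

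\subsection{Slowness of Cartesian descent}

\begin{dfn}[Cartesian descent]
A Cartesian descent method produces iterates $X^{k+1}=X^k+s^k$ in the coordinates $(\theta_i,x_i)$, starting from $\bar X$, such that no step increases the cost or its Gauss--Newton model:
\[
f(X^{k+1})\le f(X^k),\qquad\norm{F(X^k)+DF(X^k)s^k-y}^2\le f(X^k).
\]
\end{dfn}

This covers Gauss--Newton with backtracking, Levenberg--Marquardt, dogleg, and Gauss--Newton trust-region methods with regions of any shape. It does not cover undamped Gauss--Newton or variable projection. The next result is a quantitative Maratos effect \cite{NW}.

\begin{prop}\label{p:slow}
Let $\rho\le1/2$. There are noise-free planar pose graphs, with true state in $\K$, on which every Cartesian descent method needs the following number of iterations to divide the cost by $100$:

(a) at least $\sqrt{\rho n}/60$, with $n\ge2$ edges of unit weight;

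(b) at least $\sqrt\rho\,w^{1/4}/5$, with two edges of weights $1$ and $w$.
\end{prop}

\begin{proof}
Take an edge $(i,j)$ whose measured displacement $v$ has length $1$, and a step that changes $\theta_i$ by $t$, with $|t|\le1$. Let $v+a$, $v+a'$ and $v+a''$ be the current, linearized and new values of $R(\theta_i)^T(x_j-x_i)$. Eliminating the position increments gives $R(t)(v+a'')=v+a'+tJ(v+a)$. Hence
\begin{equation}\label{maratos}
t^2/3\le1-\cos t\le|(R(t)-I-tJ)v|\le|a|+|a'|+|a''| .
\end{equation}
Put $\alpha=\rho/2$, and let all true headings be zero.

(a) Take a chain whose true positions alternate between $(0,0)$ and $(1,0)$. The guess is obtained by rotating pose $i$ about the origin by $\alpha i/n$. Then the true state is in $\K$ and $f(\bar X)\le2\alpha^2/n$. Every iterate satisfies $|\theta_i|\le\sqrt{nf}\le\sqrt2\alpha$, so the heading increments satisfy $|t_i|\le1$. By \eqref{maratos},
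\[
\sum_{i<n}t_i^4\le81f(\bar X)\le162\alpha^2/n .
\]
By H\"older's inequality, the mean of $\theta_0,\dots,\theta_{n-1}$ moves by at most $4\sqrt{\alpha/n}$ per step. It is initially at least $\alpha/4$, and is below $0.15\alpha$ once the cost has been divided by $100$. This takes at least $\sqrt{\alpha n}/40$ steps.

(b) Put poses $0$ and $1$ at the origin and pose $2$ at $(1,0)$. Give the edges $(0,1)$ and $(1,2)$ the weights $1$ and $w$. The guess rotates poses $1$ and $2$ about the origin by $\alpha$, so $f(\bar X)=\alpha^2$. Always $|\theta_1|\le\sqrt f\le\alpha$. By \eqref{maratos}, $\theta_1$ moves by at most $3\sqrt\alpha\,w^{-1/4}$ per step, and it has to travel $0.9\alpha$.
\end{proof}

\subsection{Non-uniqueness and hardness of the minimum}

The second obstacle does not depend on the choice of coordinates.

\begin{prop}\label{p:hard}
(a) For all $\rho\in(0,1]$ and $\varepsilon>0$, there is a planar pose graph with unit weights, an exact guess and noise of size $\varepsilon$ on each edge, for which $f$ has several minimizers on $\K$.

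(b) For each sufficiently small fixed rational $\rho$, it is NP-hard, given a planar pose graph, to find a point of $\K$ of cost at most $(1+\rho^2/200)\min_\K f$.
\end{prop}

\begin{proof}
In both parts all $\bar X_i$ are the identity.

(a) Take a cycle of length $n>\max(2,2\pi/\varepsilon)$, each edge reporting no rotation and the displacement $(\varepsilon,0)$. Both $f$ and $\K$ are invariant under reflection in the first axis. States fixed by this reflection have cost at least $n\varepsilon^2$, because their displacements sum to zero. On the other hand, $\theta_i=t\sin(2\pi i/n)$ and $x_{i+1}-x_i=(0,\varepsilon\theta_i)$ give
\[
f=n\varepsilon^2+\bigl(4\sin^2(\pi/n)-\varepsilon^2\bigr)\sum_i\theta_i^2+O(t^4),
\]
which is smaller for small $t\ne0$. So every minimizer differs from its mirror image.

(b) It is NP-hard to find a cut of a weighted graph whose weight is at least $0.95$ times the maximum $W$ \cite{hastad}. Normalize the total weight to $1$, so that $W\ge1/2$. Replace each edge $\{i,j\}$ by two measurements $(i,j)$ and $(j,i)$ of weight $w_{ij}$, each reporting no rotation and the displacement $(3,0)$. Link an extra node $0$ to all vertices by edges reporting zero, of total weight $\rho$.

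Write $\zeta_i=(\theta_i,u_i,v_i)$, $a_i=(\theta_i-v_i)/\sqrt2$ and $b_i=(\theta_i+v_i)/\sqrt2$. Let $\Delta$ denote the value at $j$ minus the value at $i$. A pair of measurements contributes $w_{ij}$ times
\begin{align*}
&18+2(\Delta\theta)^2+2|\Delta x|^2+6\,\Delta x^T\bigl(R(\theta_j)-R(\theta_i)\bigr)(1,0)^T\\
&\qquad=18-(\Delta a)^2+5(\Delta b)^2+2(\Delta u)^2+O(\rho^3),
\end{align*}
and the edges at node $0$ contribute $O(\rho^3)$. The convex function $\sum w_{ij}(\Delta a)^2$ has maximum $4\rho^2W$ on $[-\rho,\rho]^n$. Thus $\min_\K f=18-4\rho^2W+O(\rho^3)$, and a point as in the statement satisfies
\[
\sum w_{ij}(\Delta a)^2\ge4\rho^2\bigl(W-0.0225-C\rho\bigr).
\]
By convexity, the $a_i$ can be moved one at a time to $\pm\rho$ without decreasing this sum. For small $\rho$ the resulting cut has weight at least $0.95W$.
\end{proof}

\section{A novel SLAM optimization algorithm}\label{s:algo}

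We make two changes: the update is the group exponential, and the Jacobian $H$ is never recomputed. Write $a*b=\log(\exp(a)\exp(b))$.

\begin{lem}\label{l:bch}
There is an absolute $r_0>0$ such that the following holds for each norm $|\cdot|=|\cdot|_i$, each $r\le r_0$, and all $a,b,z,z'\in\mathfrak g$ of norm at most $r$.

(a) $|a*b-a-b|\le C|a||b|$.

(b) The function $c(a)=|a*z|^2$ satisfies $D^2c(a)[v,v]\ge|v|^2$ and $|Dc(0)v|\le4|z||v|$.

(c) The function $m(a,b)=(-z)*(-a)*b*z'$ satisfies
\[
|m(a,b)-m(0,0)-(b-a)|\le Cr\,|b-a| .
\]
\end{lem}

\begin{proof}
Conjugation by a translation is an automorphism carrying $|\cdot|_i$ to the norm at the origin, so the constants do not depend on $i$. All the maps are analytic near $0$. The map in (a) vanishes when $a=0$ and when $b=0$. In (b), the derivative of $a\mapsto a*z$ is $I+O(r)$ and the Hessian of $c$ is $2I+O(r)$. In (c), $m(a,a)=m(0,0)$ exactly and $\partial_bm=I+O(r)$, so it suffices to integrate along the segment from $a$ to $b$.
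\end{proof}

From now on $\rho$ is smaller than an absolute constant. For $X=\exp(\zeta)\bar X\in\K$, define the set of allowed steps
\[
\St(X)=\{\delta\in\V:\ |\delta_i|_i\le3\rho\text{ and }|\delta_i*\zeta_i|_i\le\rho\text{ for all }i\}.
\]
It contains $0$, and is convex by Lemma \ref{l:bch}(b). The map $\delta\mapsto\exp(\delta)X$ is a bijection from $\St(X)$ onto $\K$. Indeed, the step to $\exp(\zeta')\bar X$ is $\delta=\zeta'*(-\zeta)$. It belongs to the subalgebra $\V$ by the Baker--Campbell--Hausdorff formula, and $|\delta_i|_i<3\rho$ by Lemma \ref{l:bch}(a). Moreover, the reverse step is exactly $-\delta$.

\begin{dfn}[Invariant estimate]
A state $\hat X\in\K$ is an invariant estimate for the data $y$ if
\begin{equation}\label{vi}
\ip{F(\hat X)-y}{H\delta}\ge0\qquad\text{for all }\delta\in\St(\hat X).
\end{equation}
\end{dfn}

In the interior of $\K$ this reads $H^T(F(\hat X)-y)=0$. Algorithm \ref{algo} solves \eqref{vi}. When the constraints are inactive, its exact step is $\delta=PH^Tz$, which is an invariant Kalman update with a constant gain. The subproblem is convex and is only solved to a fixed relative accuracy, so a first-order solver can be used.

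\begin{algorithm}[h]
\caption{Invariant SLAM optimization}\label{algo}
\begin{algorithmic}
\STATE Pick $\bar X$ and $\rho$. Compute $H$ at $\bar X$ and set $X^0=\bar X$.
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Innovation}
\STATE $z=y-F(X^k)$, \quad $q(\delta)=\frac12\norm{H\delta-z}^2$
\STATE \textbf{Step}
\STATE Find $\delta\in\St(X^k)$ with $q(\delta)\le\frac14q(0)+\frac34\min_{\St(X^k)}q$
\STATE \textbf{Update}
\STATE $X^{k+1}=\exp(\delta)X^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Remedying the dependence on size and weights}\label{s:main}

\subsection{Main result}

Assumptions \ref{a1} and \ref{a2} are in force from here on.

\begin{prop}\label{p:cone}
There are absolute constants $C_0\ge1$ and $\eta_0\in(0,1/10]$ such that, if
\[
\eta:=C_0\,\mu\Lambda\rho\le\eta_0 ,
\]
then for all $X\in\K$ and all $\delta\in\V$ with $\max_i|\delta_i|_i\le3\rho$,
\begin{equation}\label{cone}
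\norm{F(\exp(\delta)X)-F(X)-H\delta}\le\eta\norm{H\delta}.
\end{equation}
\end{prop}

\begin{proof}
Let $X=\exp(\zeta)\bar X$ and $e=(i,j)$. Apply Lemma \ref{l:bch}(c) in the norm $|\cdot|_j$, with $z=\zeta_i$, $z'=\zeta_j$ and $r=6\rho$. The values of $h_e$ before and after the update are $\varphi_e(m_0)$ and $\varphi_e(m_1)$, where $m_0=m(0,0)$ and $m_1=m(\delta_i,\delta_j)$. Both points have norm at most $C\rho\le1/\mu$, so $\norm{D\varphi_e-H_e}\le C\mu\rho$ on the segment joining them. Therefore
\[
|\varphi_e(m_1)-\varphi_e(m_0)-H_e(\delta_j-\delta_i)|\le C\mu\rho\,|\delta_j-\delta_i|_j .
\]
Square, multiply by $w_e$, sum over the edges, and use Assumption \ref{a2}.
\end{proof}

In particular, for $X'=\exp(\gamma)X$ with $\gamma\in\St(X)$,\begin{equation}\label{mono}
\ip{F(X')-F(X)}{H\gamma}\ge(1-\eta)\norm{H\gamma}^2 .
\end{equation}
This is the announced strong monotonicity. It does not involve the data.

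\begin{thm}\label{t:main}
The absolute constant $\eta_0$ can be chosen so that, whenever $\eta\le\eta_0$, the following holds for every data vector $y$.

(i) There is exactly one invariant estimate $\hat X$. If $\exp(\gamma)\hat X$, with $\gamma\in\St(\hat X)$, is the invariant estimate for other data $y'$, then
\begin{equation}\label{lip}
\norm{H\gamma}\le(1-\eta)^{-1}\norm{\Pi(y'-y)} .
\end{equation}

(ii) $f(\hat X)\le(1-\eta^2)^{-1}\min_\K f$.

(iii) The iterates of Algorithm \ref{algo}, written $X^k=\exp(\gamma^k)\hat X$, satisfy
\[
\norm{H\gamma^k}^2\le(1-\eta)^{-2}\,2^{-k}f(\bar X).
\]
\end{thm}

\begin{proof}
\emph{Existence.} Let $K$ be the compact convex set of coordinates $\zeta$ of the points of $\K$. Let $D_\zeta$ be the derivative at $0$ of $\delta\mapsto\delta*\zeta$, an invertible map of $\V$. Define a continuous field of linear forms by
\[
A(\zeta)v=\ip{F(\exp(\zeta)\bar X)-y}{HD_\zeta^{-1}v}.
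\]
By the Hartman--Stampacchia theorem \cite{HS}, some $\zeta\in K$ satisfies $A(\zeta)(\zeta'-\zeta)\ge0$ for all $\zeta'\in K$. Put $\hat X=\exp(\zeta)\bar X$. If $\delta\in\St(\hat X)$ and $0<t\le1$, then $\zeta'=(t\delta)*\zeta$ lies in $K$, by convexity of $\St(\hat X)$. Dividing by $t$ and letting $t\to0$ gives \eqref{vi}.

\emph{Uniqueness and stability.} Let $\hat X$ and $\hat X'=\exp(\gamma)\hat X$ be invariant estimates for $y$ and $y'$. Use \eqref{vi} at $\hat X$ with $\gamma$, and at $\hat X'$ with $-\gamma$. Adding, and using \eqref{mono},
\begin{equation}\label{basic}
(1-\eta)\norm{H\gamma}^2\le\ip{F(\hat X')-F(\hat X)}{H\gamma}\le\ip{y'-y}{H\gamma}.
\end{equation}
This gives \eqref{lip}, and uniqueness when $y'=y$.

\emph{Cost.} Put $\hat r=F(\hat X)-y$ and
\[
\ell(\gamma)=\ip{\hat r}{H\gamma},\qquad\Phi(\gamma)=\ell(\gamma)+\tfrac12\norm{H\gamma}^2 .
\]
For $X=\exp(\gamma)\hat X\in\K$ we have $\ell(\gamma)\ge0$, and \eqref{cone} yields
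\begin{equation}\label{lower}
\sqrt{f(X)}\ge\sqrt{\norm{\hat r}^2+2\Phi(\gamma)}-\eta\norm{H\gamma}.
\end{equation}
Since $2\Phi(\gamma)\ge\norm{H\gamma}^2$, the right side is at least $\sqrt{1-\eta^2}\,\norm{\hat r}$ by the Cauchy--Schwarz inequality. This proves (ii). The right side is also at least $(1-\eta)\sqrt{2\Phi(\gamma)}$, so that
\begin{equation}\label{start}
2\Phi(\gamma^0)\le(1-\eta)^{-2}f(\bar X).
\end{equation}

\emph{Convergence.} We show that each iteration at least halves $\Phi$. Write $\gamma=\gamma^k$ and $\gamma^+=\gamma^{k+1}$. The step is $\delta=\gamma^+*(-\gamma)$. Let $\beta=\delta+\gamma-\gamma^+\in\V$ be its defect of additivity. We need to bound both $H\beta$ and $\ell(\beta)$.

Apply \eqref{cone} to the three sides of the triangle $\hat X,X^k,X^{k+1}$. This gives $\norm{H\beta}\le\eta(\norm{H\delta}+\norm{H\gamma}+\norm{H\gamma^+})$, and hence
\begin{equation}\label{defect1}
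\norm{H\beta}\le3\eta\bigl(\norm{H\gamma}+\norm{H\gamma^+}\bigr).
\end{equation}

The form $\ell$ may be arbitrarily large. It is controlled by the curvature of the constraints. Let $\hat X=\exp(\hat\zeta)\bar X$ and $c_i(a)=|a*\hat\zeta_i|_i^2$. By \eqref{vi}, $0$ minimizes $\ell$ on the convex set $\St(\hat X)$, in which $-\hat\zeta$ is strictly feasible. So there are Lagrange multipliers $\lambda_i\ge0$, vanishing unless $c_i(0)=\rho^2$, with
\[
\ell(v)=-\sum_i\lambda_i\,Dc_i(0)v_i\qquad(v\in\V).
\]
If $\lambda_i>0$ then $c_i(\gamma_i)\le c_i(0)$, and Lemma \ref{l:bch}(b) gives $-Dc_i(0)\gamma_i\ge\frac12|\gamma_i|_i^2$. Thus $\ell(\gamma)\ge\frac12\sum_i\lambda_i|\gamma_i|_i^2$, and likewise for $\gamma^+$. Lemma \ref{l:bch}(a) gives $|\beta_i|_i\le C|\gamma_i|_i|\gamma_i^+|_i$. As $\norm{Dc_i(0)}\le4\rho$,
\begin{equation}\label{defect2}
|\ell(\beta)|\le C\rho\sum_i\lambda_i|\gamma_i|_i|\gamma^+_i|_i\le C\rho\bigl(\ell(\gamma)+\ell(\gamma^+)\bigr).
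\end{equation}

Now let $\omega=F(X^k)-F(\hat X)-H\gamma$, so that $\norm\omega\le\eta\norm{H\gamma}$. Expanding the square,
\[
Q(s):=q(s-\gamma)-q(-\gamma)=\Phi(s)+\ip{\omega}{Hs}.
\]
Because $-\gamma\in\St(X^k)$, the condition on the step implies
\[
Q(\gamma^++\beta)\le\tfrac14Q(\gamma)\le\tfrac14(1+2\eta)\Phi(\gamma).
\]
On the other hand, by \eqref{defect1}, \eqref{defect2} and $\rho\le\eta$,
\begin{align*}
Q(\gamma^++\beta)&\ge\Phi(\gamma^+)-|\ell(\beta)|-\norm{H\gamma^+}\norm{H\beta}-\norm\omega\bigl(\norm{H\gamma^+}+\norm{H\beta}\bigr)\\
&\ge\Phi(\gamma^+)-C\eta\bigl(\Phi(\gamma)+\Phi(\gamma^+)\bigr).
\end{align*}
For $\eta_0$ small enough we obtain $\Phi(\gamma^+)\le\Phi(\gamma)/2$. With \eqref{start}, this proves (iii).
\end{proof}

On the examples of Proposition \ref{p:slow}, with $\rho$ small enough for the theorem to apply, Algorithm \ref{algo} divides the cost by $100$ within $8$ iterations, for all $n$ and $w$. By Proposition \ref{p:hard}(b), no polynomial-time algorithm improves the order $\rho^2$ in (ii), unless $\mathrm P=\mathrm{NP}$.

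\subsection{Interpretation and discussion}

A large map has many nearly unobservable motions, in which whole parts move almost rigidly. Along them the linear term $H\delta$ is tiny, and the second-order error of an additive update overwhelms it. With the exponential update, two poses that receive the same $\delta_i$ keep exactly the same relative pose. The error on each edge therefore contains the factor $\delta_j-\delta_i$, just as the linear term does.

Invariance is necessary for this. Suppose that each pose is updated by some rule $X_i\mapsto U(\delta_i,X_i)$, and that \eqref{cone} holds for $U$, with one $\eta$ for all planar pose graphs. On a chain of three poses take $X=\bar X$ and $\delta_1=\delta_2=a$ small, and let the weight of $(1,2)$ tend to infinity. The right side stays fixed, which forces $U(a,X_1)X_1^{-1}=U(a,X_2)X_2^{-1}$.

Freezing the Jacobian plays a separate role. Differentiating the gradient of $f$ produces the residual times the derivative of the Jacobian, and this term causes Proposition \ref{p:hard}. It is absent from \eqref{mono}. In the example of Proposition \ref{p:hard}(a) one has $H^T\nu=0$, so the invariant estimate is the true state, which least squares misses.

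\section{Consistency and information}\label{s:stat}

\subsection{The Fisher information matrix}

Suppose now that $y=F(X^*)+\nu$, where $X^*\in\K$ is the true state and $\nu$ is a standard Gaussian vector. The noise levels are carried by the weights, and need not be small.

Let $H_X$ be the Jacobian of $\delta\mapsto F(\exp(\delta)X)$ at $0$. Letting $\delta\to0$ in \eqref{cone} gives $\norm{(H_X-H)\delta}\le\eta\norm{H\delta}$ for $X\in\K$. The Fisher information at the true state therefore satisfies
\begin{equation}\label{fisher}
(1-\eta)^2P^{-1}\preceq H_{X^*}^TH_{X^*}\preceq(1+\eta)^2P^{-1}.
\end{equation}
So $P$, though computed at a rough guess, matches the Cram\'er--Rao matrix in every direction up to a factor $1+O(\eta)$.

\subsection{Application to the consistency of the estimate}

Define the right-invariant error $\xi\in\St(X^*)$ by $\hat X=\exp(\xi)X^*$. Its NEES is $\xi^TP^{-1}\xi/N$. In a linear problem the error would be $\xi^{\rm lin}=PH^T\nu\sim\mathcal N(0,P)$, and $\norm{H\xi^{\rm lin}}^2=\norm{\Pi\nu}^2$ has the $\chi^2_N$ law. For a function $\psi$ of the state, let $\nabla\psi(X)$ be the gradient at $0$ of $\delta\mapsto\psi(\exp(\delta)X)$.

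\begin{thm}\label{t:stat}
Assume that $\eta\le\eta_0$, that $X^*\in\K$, and that the guess does not depend on the Gaussian noise $\nu$.

(i) For every realization, $\xi^TP^{-1}\xi\le(1-\eta)^{-2}\norm{\Pi\nu}^2$. In particular the mean NEES is at most $(1-\eta)^{-2}$, and the nominal confidence ellipsoids for the full state, dilated by $(1-\eta)^{-1}$, are valid at every level.

(ii) For every real $C^1$ function $\psi$ of the state,
\[
\Var\psi(\hat X)\le(1-\eta)^{-2}\;\E\bigl[\nabla\psi(\hat X)^TP\,\nabla\psi(\hat X)\bigr].
\]

(iii) Suppose that $X^*$ lies in the region of radius $\rho/2$. Let $s^2=\max_i\E|\xi_i^{\rm lin}|_i^2$ be the largest variance reported for a node. With probability at least $1-2n\exp(-\rho^2/64s^2)$,
\[
\norm{H(\xi-\xi^{\rm lin})}\le4\eta\,\norm{H\xi^{\rm lin}} .
\]
\end{thm}

\begin{proof}
(i) The state $X^*$ is the invariant estimate for the data $F(X^*)$. Apply \eqref{lip}.

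(ii) By \eqref{lip}, $g(\nu)=\psi(\hat X)$ is Lipschitz. Since $|\nabla\psi^T\gamma|\le(\nabla\psi^TP\nabla\psi)^{1/2}\norm{H\gamma}$, the same inequality gives $\norm{\nabla g}^2\le(1-\eta)^{-2}\nabla\psi^TP\nabla\psi$ almost everywhere. Conclude by the Gaussian Poincar\'e inequality $\Var g\le\E\norm{\nabla g}^2$ \cite{BLM}.

(iii) By Jensen's inequality, $\E\exp(|\xi_i^{\rm lin}|_i^2/4s^2)\le\sqrt2$. So, with the stated probability, $|\xi_i^{\rm lin}|_i\le\rho/4$ for all $i$. Then $X'=\exp(\xi^{\rm lin})X^*$ lies in $\K$, and is the invariant estimate for $y'=F(X')$. As $H\xi^{\rm lin}=\Pi\nu$, \eqref{cone} gives $\norm{\Pi(y'-y)}\le\eta\norm{\Pi\nu}$. By \eqref{lip}, $\hat X=\exp(\gamma)X'$ with $\norm{H\gamma}\le\eta(1-\eta)^{-1}\norm{\Pi\nu}$. Applying \eqref{cone} to the triangle $X^*,X',\hat X$ and using (i),
\[
\norm{H(\xi-\xi^{\rm lin})}\le(1+\eta)\norm{H\gamma}+\eta\norm{\Pi\nu}+\eta\norm{H\xi}\le\frac{3\eta}{1-\eta}\norm{\Pi\nu}.\qedhere
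\]
\end{proof}

Part (ii) applies to each heading, coordinate or distance between landmarks, and compares its actual variance with the reported one. It does not bound the bias of that quantity, which is controlled only through (i) and (iii). Part (iii) shows that $P$ is not conservative either, once $s\sqrt{\log n}$ is small compared with $\rho$.

In practice the guess often comes from the same data, for instance from an invariant EKF as proposed in \cite{BB}. The NEES bound survives this dependence.

\begin{prop}\label{p:dep}
Fix the model, $\V$, and $\mu,\Lambda,\rho$ with $\eta\le\eta_0$. Call a guess admissible if it meets the requirements of Section \ref{s:ass} with these constants and its region contains $X^*$. For each $t>0$, with probability at least $1-2\exp(-t^2/2)$, all admissible guesses simultaneously give
\[
(\xi^TP^{-1}\xi)^{1/2}\le(1+C\eta)(\sqrt N+t).
\]
\end{prop}

The proof is in Appendix \ref{app:dep}.

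\section{Conclusion}

With invariant updates and a frozen Jacobian, SLAM has a unique solution, a universal convergence rate and a nearly consistent covariance, on a region whose radius depends only on sensor curvature and rigidity. Monotone Cartesian methods cannot match this rate, and exact least squares is neither unique nor tractable on that region.

The results are local. The statistical statements need a guess whose error at every node is a small angle and a small fraction of the length unit, which bounds the edges. Producing such a guess is a separate problem. It is the number of outer iterations per digit of accuracy that is independent of the graph, not the cost of each convex subproblem. The constant $\Lambda$ can be large when parts of the map are joined by a single landmark and weak odometry. Finally, we have not computed $\eta_0$, and report no experiments.

\appendix
\section{Deferred proofs and an explicit constant}

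\subsection{Proof of Proposition \ref{p:rigid}}\label{app:rigid}

(a) The first claim follows by summing over the edges. Let $B(\theta)=\int_0^1R(t\theta)\,dt$. A planar field $a$ with angular part $\theta$ satisfies $\exp(a)x=x+B(\theta)a(x)$. For \eqref{odo} this gives
\[
\varphi_e(a)=\varphi_e(0)+\bigl(\theta,\ \bar R_i^TB(\theta)a(\bar x_j)\bigr).
\]
Hence $|H_ea|=|a|_j$, and the second derivatives have an absolute bound on the unit ball.

(b) Scale so that $w=1$, and let $\theta_i$ be the angular part of $\delta_i$. For poses $k$ and $i$ put
\[
E_k=(\theta_k-\theta_{k-1})^2+\sum_{j\text{ seen from }k}|(\delta_j-\delta_k)(\bar x_j)|^2,\qquad S_i=\sum_{|k-i|\le L}E_k ,
\]
the first term of $E_0$ being omitted. Then $\sum_kE_k\le\kappa^2\norm{H\delta}^2$.

Let $i,i'$ see a common landmark, and let $k,k'$ be as in the statement. The values of the field $\delta_k-\delta_{k'}$ at the two common landmarks differ by at least $b|\theta_k-\theta_{k'}|$. Thus $b^2(\theta_k-\theta_{k'})^2\le4(E_k+E_{k'})$. Also $(\theta_i-\theta_k)^2\le LS_i$, and similarly for $i'$. Therefore
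\[
(\theta_i-\theta_{i'})^2\le3(L+4b^{-2})(S_i+S_{i'}).
\]
If $O_j$ is the set of poses that see landmark $j$, then
\[
\sum_{i\in O_j}(\theta_i-\theta_j)^2=\frac1{2|O_j|}\sum_{i,i'\in O_j}(\theta_i-\theta_{i'})^2\le3(L+4b^{-2})\sum_{i\in O_j}S_i .
\]
On summing over $j$, each $E_k$ appears at most $M(2L+1)$ times. This bounds the angular terms of the observation edges in Assumption \ref{a2}. The remaining terms add up to at most $\kappa^2\norm{H\delta}^2$. \qed

\subsection{Proof of Proposition \ref{p:dep}}\label{app:dep}

Fix one admissible guess $\bar X^0$, and use its norms and its functions $\varphi_e$. Let $\mathcal E(\delta)^2$ be the left side of Assumption \ref{a2} for this guess. The true state and all admissible guesses lie in the region $\mathcal B$ of radius $4\rho$ around $\bar X^0$. Their norms differ from those of $\bar X^0$ by a factor of at most $2$.

For $X=\exp(\zeta)\bar X^0\in\mathcal B$, with $m$ as in the proof of Proposition \ref{p:cone},
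\[
(H_X\delta)_e=\sqrt{w_e}\,D\varphi_e(m(0,0))\,\partial_bm(0,0)\,(\delta_j-\delta_i).
\]
The matrix $D\varphi_e\,\partial_bm$ is $C\mu$-Lipschitz in $(\zeta_i,\zeta_j)$. Consider the Gaussian process $\ip{\nu}{(H_X-H_{X^*})\delta}$, indexed by $X\in\mathcal B$ and $\mathcal E(\delta)\le1$, and let $Z$ be its supremum. Its standard deviations are at most $C\mu\rho$, and those of its increments are at most
\[
C\mu\bigl(\max_i|\zeta_i-\zeta_i'|_i+\rho\,\mathcal E(\delta-\delta')\bigr).
\]
The index set is a product of balls in two normed spaces of dimension $N$. For $0<\varepsilon\le1$, its covering number at scale $C\mu\rho\varepsilon$ is thus at most $(3/\varepsilon)^{2N}$. Dudley's entropy bound \cite{BLM} gives
\[
\E Z\le C\mu\rho\int_0^1\sqrt{2N\log(3/\varepsilon)}\,d\varepsilon\le C\mu\rho\sqrt N .
\]

A $1$-Lipschitz function of $\nu$ exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$ \cite{BLM}. Let $\Pi_*$ be the projector onto the range of $H_{X^*}$. With the stated probability, both $Z\le C\mu\rho(\sqrt N+t)$ and $\norm{\Pi_*\nu}\le\sqrt N+t$. For any admissible guess, \eqref{basic}, \eqref{fisher} and Assumption \ref{a2} give
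\[
(1-\eta)\norm{H\xi}^2\le\ip{\nu}{H_{X^*}\xi}+Z\,\mathcal E(\xi)\le\bigl((1+\eta)\norm{\Pi_*\nu}+2\Lambda Z\bigr)\norm{H\xi},
\]
which proves the claim. \qed

\subsection{An explicit constant for planar pose graphs}

For a planar pose graph and $\rho\le1$, inequality \eqref{cone} holds between any two points of $\K$ with $2.5\rho$ in place of $\eta$.

To see this, let $\delta_i,\delta_j$ have angular parts $\alpha,\beta$ and values $u,v$ at the current position $x_j$. The angular component of \eqref{odo} is exactly linear. Its position component changes by
\[
R(\theta_i+\alpha)^T\bigl[B(\alpha)(v-u)+(B(\beta)-B(\alpha))v\bigr].
\]
The matrix $\bar R_iR(\theta_i+\alpha)^TB(\alpha)$ is an average of rotations of angle at most $\rho$. The vector $v-u$ differs from $\Delta=(\delta_j-\delta_i)(\bar x_j)$ by at most $\rho|\beta-\alpha|$. Finally, $\norm{B(\beta)-B(\alpha)}\le|\beta-\alpha|/2$, and $|v|\le2.4\rho$ because $|B(\beta)v|\le2\rho$ and $|\beta|\le2$. So the change differs from $\bar R_i^T\Delta$ by at most
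\[
\rho|\Delta|+2.2\rho|\beta-\alpha|\le2.5\rho\,|\delta_j-\delta_i|_j .
\]
Summing the weighted squares over the edges gives the claim.

\end{document}
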